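# How Many U-Shapes Does Language Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner shows a U-shape when it gives up a correct hypothesis and later recovers. Earlier work on Gold's model of learning from text asked under which criteria U-shapes can be avoided altogether. This paper determines how many are needed, for explanatory, vacillatory and behaviourally correct learning with any number of anomalies.

For exact behaviourally correct learning the answer is one. Every learnable class has a learner which makes at most one U-shape on any text and none on infinite languages, and which never overgeneralizes after being correct. Exact explanatory learning is known to need no U-shape. For every other criterion in this family, no finite bound suffices. In particular, tolerating a single error raises the number for behaviourally correct learning from one to infinity.

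This jump is caused by computability. If learners need not be recursive, behaviourally correct learning with $a$ errors needs exactly $\lceil\log_2(a+1)\rceil$ U-shapes.

## 1 Introduction and Motivation

Children who already say "went" often pass through a period of saying "goed" before they return to the right form. Inductive inference asks whether such detours are forced by the learning task; see Carlucci and Case [5] for a survey.

In Gold's model [16], a learner reads a listing of a language and conjectures a grammar after each datum. It learns *behaviourally correctly* (**TxtBc**) if almost all its conjectures are right. It learns *vacillatorily* ($\mathbf{TxtFex}_b$) if, in addition, it eventually uses at most $b$ grammars. The case $b=1$ is *explanatory* learning (**TxtEx**). A superscript $a$ means that a grammar counts as right when it errs on at most $a$ sentences.

Baliga, Case, Merkle, Stephan and Wiehagen [3] showed that explanatory learners can do without U-shapes. An argument of Fulk, Jain and Osherson [15] shows that behaviourally correct learners cannot. Carlucci, Case, Jain and Stephan [6] proved that U-shapes are needed throughout the vacillatory hierarchy, and that some class in $\mathbf{TxtFex}_3$ forces one even on **TxtBc**-learners. Other work treats returns to wrong hypotheses [7], limited memory [11], syntactic U-shapes [9] and the relations to further constraints on **TxtBc**-learners [14].

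These results say whether a U-shape can be forced. They do not say whether a learner can be forced to lose the target twice, or a hundred times. For **TxtBc** they also do not say whether a loss can be forced on an infinite language, the case relevant to natural language. Furthermore, the learner in the proof of [6] retreats from a correct rule to a finite table, whereas children overextend a rule. The authors of [6] considered this difference most likely an artifact of their proof.

We answer these questions. Let $u(\mathbf I)$ be the least number of U-shapes per text that preserves the full power of the criterion $\mathbf I$. By [3], $u(\mathbf{TxtEx})=0$. We prove that

$$u(\mathbf{TxtBc})=1,\qquad u(\mathbf I)=\infty\ \text{ for all the remaining criteria }\mathbf{TxtFex}^a_b\text{ and }\mathbf{TxtBc}^a .$$

The first equation comes from a normal form (Theorem 6). The only detour which a **TxtBc**-learner ever needs is to guess a *finite* target early, retreat to proper subsets of it, and return when all of it has been seen. So the order of events in [6] is not an artifact. Vacillatory learners behave in the opposite way. On every class outside **TxtEx**, they must pass arbitrarily often from a correct grammar to one that generates non-elements (Theorem 8).

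With anomalies, U-shapes have two different causes. The first is lack of information. It affects non-recursive learners too and forces exactly $\lceil\log_2(a+1)\rceil$ U-shapes (Theorems 9 and 10). The second is computability, which forces unboundedly many already for $a=1$ (Theorem 12). Both act on infinite languages.

Two earlier results are closest to Theorem 6. Explanatory learners can be made to return to each hypothesis at most once [3]. Behaviourally correct learners can avoid inverted U-shapes and returns to overinclusive hypotheses [7]. Borrowed techniques are credited where they are used.

Section 2 fixes the notation. Sections 3 and 4 treat exact learning, Sections 5 and 6 treat anomalies, and Section 7 collects the results.

## 2 Preliminaries

We fix an acceptable numbering $\varphi$ of the partial recursive functions and let $W_e$ be the domain of $\varphi_e$. A *language* is an r.e. subset of $\mathbb N$. We write $A=^aB$ if $A$ and $B$ differ on at most $a$ numbers, and $A=^*B$ if they differ on finitely many. The symbol $\subset$ always denotes proper inclusion.

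A *sequence* is a finite string over $\mathbb N\cup\{\#\}$, and $\mathrm{content}(\sigma)$ is the set of numbers in $\sigma$. For sequences, $\sigma\subseteq\tau$ means that $\sigma$ is a prefix of $\tau$, while $\sigma\le\tau$ compares their code numbers. The set of sequences with content inside $L$ is $\mathrm{seg}(L)$. A *text* for $L$ is an infinite string $T$ with content $L$, and $T[n]$ is its prefix of length $n$.

A *learner* is a total recursive map from sequences to indices. An *arbitrary learner* is any total map of this kind. We abbreviate $W_{\mathbf M(\sigma)}$ by $\mathbf M_\sigma$.

**Definition 1** [8,10,16,18] Let $a\in\mathbb N\cup\{*\}$ and $b\in\{1,2,\dots,*\}$. $\mathbf M$ *$\mathbf{TxtBc}^a$-learns* $L$ iff, on every text $T$ for $L$, we have $\mathbf M_{T[n]}=^aL$ for almost all $n$. It *$\mathbf{TxtFex}^a_b$-learns* $L$ iff, in addition, on each such text it eventually uses at most $b$ indices (finitely many if $b=*$).

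A class is learned if all its members are. The name of a criterion also denotes the collection of classes that have a recursive learner of that kind. We put $\mathbf{TxtEx}^a=\mathbf{TxtFex}^a_1$ and omit the superscript $0$.

**Definition 2** Let $\mathbf M$ learn $L$ under a criterion with $a$ anomalies, and let $T$ be a text for $L$. A *U-shape* of $\mathbf M$ on $T$ is a number $n$ such that $\mathbf M_{T[n]}=^aL$ holds and $\mathbf M_{T[n+1]}=^aL$ fails.

For a criterion $\mathbf I$, let $u(\mathbf I)$ be the least $k$ such that every class in $\mathbf I$ has an $\mathbf I$-learner with at most $k$ U-shapes on each text for each of its members. If there is no such $k$, let $u(\mathbf I)=\infty$. Define $u^\circ(\mathbf I)$ likewise, with arbitrary learners throughout.

**Lemma 3** [4,18] *Let an arbitrary learner $\mathbf M$ $\mathbf{TxtBc}^a$-learn $L$. Then every $\sigma\in\mathrm{seg}(L)$ extends to a locking sequence for $L$, that is, to a $\rho\in\mathrm{seg}(L)$ with $\mathbf M_{\rho\eta}=^aL$ for all $\eta\in\mathrm{seg}(L)$.*

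We use the following known results.

**Theorem 4**

(a) [3] $u(\mathbf{TxtEx})=0$.

(b) [3,6,15] $u(\mathbf{TxtBc})\ge1$.

(c) [8] $\mathbf{TxtFex}_2\not\subseteq\mathbf{TxtEx}$.

## 3 Behaviourally Correct Learning with One U-Shape

The first step combines two known devices. One is the strongly locking normal form of Kötzing, Schirneck and Seidel [17]. The other is to test a hypothesis on its own elements while enumerating it, as in the forward verification of Doskoč and Kötzing [13].

**Lemma 5** *For every $\mathcal L\in\mathbf{TxtBc}$ there are uniformly r.e. sets $V_\sigma$ with the following properties.*

(V1) *If $V_\sigma$ is infinite, then $\mathrm{content}(\sigma)\subseteq V_\sigma$, and $V_\tau=V_\sigma$ for every $\tau\supseteq\sigma$ with $\mathrm{content}(\tau)\subseteq V_\sigma$.*

(V2) *If $T$ is a text for $L\in\mathcal L$, then $V_{T[n]}=L$ for almost all $n$.*

**Proof.** Let $\mathbf M$ learn $\mathcal L$. Let $E_\sigma$ be the finite set of sequences in $\mathrm{seg}(\mathrm{content}(\sigma))$ of length at most $|\sigma|$. With $\rho,\rho',\eta$ ranging over $E_\sigma$, put

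$$A_\sigma(\rho)=\bigcap_\eta\mathbf M_{\rho\eta},\qquad B_\sigma(\rho)=\bigcup_\eta\mathbf M_{\rho\eta},\qquad P_\sigma=\bigcup_\rho\Big(A_\sigma(\rho)\cap\bigcap_{\rho'\le\rho}B_\sigma(\rho')\Big).$$

These sets are uniformly r.e.

Let $\rho_0$ be a locking sequence for $L\in\mathcal L$. For each of the finitely many $\rho\le\rho_0$ in $\mathrm{seg}(L)$, choose $\eta_\rho\in\mathrm{seg}(L)$ with $\mathbf M_{\rho\eta_\rho}=L$. Suppose that $\sigma\in\mathrm{seg}(L)$ and that $E_\sigma$ contains all these $\rho$ and $\eta_\rho$. Then $A_\sigma(\rho)\subseteq L\subseteq B_\sigma(\rho)$ for these $\rho$, with equality for $\rho_0$.

Hence the term of $P_\sigma$ belonging to $\rho_0$ is $L$. Earlier terms lie in $A_\sigma(\rho)\subseteq L$, and later ones lie in $B_\sigma(\rho_0)=L$. So $P_\sigma=L$. It follows that almost all prefixes $\sigma$ of a text for $L$ satisfy $P_{\sigma\eta}=L$ for all $\eta\in\mathrm{seg}(L)$.

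Now consider the condition

$$Q(\sigma):\quad \mathrm{content}(\sigma)\subseteq P_\sigma\ \text{ and }\ P_{\sigma\eta}=P_\sigma\text{ for all }\eta\in\mathrm{seg}(P_\sigma).$$

It is $\Pi^0_2$, so it has the form $(\forall i)(\exists s)R(\sigma,i,s)$ with $R$ recursive. Let

$$V_\sigma=\{x\in P_\sigma:(\forall i\le x)(\exists s)R(\sigma,i,s)\}.$$

Then $V_\sigma=P_\sigma$ if $Q(\sigma)$ holds, and $V_\sigma$ is finite otherwise. This gives (V2). Property (V1) follows because $Q(\sigma)$ implies $Q(\sigma\eta)$ for all $\eta\in\mathrm{seg}(P_\sigma)$. ∎

A learner which conjectures $V_\sigma$ never abandons an infinite target. But it leaves many truncated hypotheses, and any of these may happen to equal a finite target. The next theorem coordinates all the truncations.

**Theorem 6** *Every class in $\mathbf{TxtBc}$ has a $\mathbf{TxtBc}$-learner $\mathbf N$ such that the following hold for all sequences $\sigma\subset\tau$.*

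(1) $\mathrm{content}(\sigma)\subseteq\mathbf N_\sigma$.

(2) *If $\mathbf N_\sigma$ is infinite and $\mathrm{content}(\tau)\subseteq\mathbf N_\sigma$, then $\mathbf N_\tau=\mathbf N_\sigma$.*

(3) *If $\mathbf N_\sigma$ is finite and $\mathrm{content}(\tau)\subseteq\mathbf N_\sigma$, then $\mathbf N_\tau\subseteq\mathbf N_\sigma$, with equality iff $\mathrm{content}(\tau)=\mathbf N_\sigma$.*

**Proof.** Take the sets $V_\sigma$ from Lemma 5, with uniform enumerations. We enumerate all hypotheses of $\mathbf N$ in one construction.

Each sequence $\sigma$ owns two growing finite sets $H_\sigma\subseteq J_\sigma$, its *fences*. Initially both equal $\mathrm{content}(\sigma)$. The set $H_\sigma$ is what has been enumerated into $\mathbf N_\sigma$ so far, and $J_\sigma$ is the intended next value. Call a set $X$ *$\sigma$-closed* at a given moment if

$$J_\tau\subseteq X\quad\text{for every }\tau\supset\sigma\text{ with }\mathrm{content}(\tau)\subseteq X .$$

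The idea is to keep every fence closed. Later hypotheses are then confined to it as long as the data are. They cannot fill it prematurely, because $H_\tau$ lags one step behind $J_\tau$.

Each stage attends to one sequence, and each sequence is attended to infinitely often. Suppose that stage $s$ attends to $\sigma$. Let $x$ be the first number in the enumeration of $V_\sigma$ that lies outside $J_\sigma$. The sequence $\sigma$ *acts* if both of the following hold.

- (A1) The number $x$ exists, and all of $J_\sigma\cup\{x\}$ appears in $V_\sigma$ within $s$ steps.
- (A2) Every fence which belongs to a proper prefix of $\sigma$ and includes $\mathrm{content}(\sigma)$ also contains $x$.

When $\sigma$ acts, let $Y$ be the least $\sigma$-closed superset of $J_\sigma\cup\{x\}$, and replace $(H_\sigma,J_\sigma)$ by $(J_\sigma,Y)$.

Only finitely many $\tau$ have acted before, and for all others the closure condition is trivial. So $Y$ is finite and can be computed. Let $\mathbf N(\sigma)$ be an index for the union of all values of $H_\sigma$. Property (1) is immediate.

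*Claim 1. At all times, both fences of every $\rho$ are $\rho$-closed.*

This holds initially. Suppose that $\sigma$ acts. Its new fences are $\sigma$-closed, by induction and by the choice of $Y$. A fence $X$ of another sequence $\rho$ can be affected only if $\rho\subset\sigma$ and $\mathrm{content}(\sigma)\subseteq X$. In that case $X$ includes the old $J_\sigma$ by induction, and it contains $x$ by (A2). Being $\rho$-closed, it is also $\sigma$-closed. Therefore $Y\subseteq X$, and $X$ stays $\rho$-closed.

*Claim 2. If $V_\sigma$ is infinite, then $J_\sigma\subseteq V_\sigma$ at all times.*

We use induction on the stages, for all $\sigma$ together. The initial case is (V1). If $\tau\supset\sigma$ and $\mathrm{content}(\tau)\subseteq V_\sigma$, then $V_\tau=V_\sigma$, so $J_\tau\subseteq V_\sigma$ by induction. Thus $V_\sigma$ is $\sigma$-closed, and it includes the set $Y$ whenever $\sigma$ acts.

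Call $\sigma$ *live* if it acts infinitely often. For live $\sigma$, condition (A1) and the choice of $x$ show that $\mathbf N_\sigma=V_\sigma$ and that this set is infinite. If $\sigma$ is not live, its fences reach final values. From now on $H_\sigma$ and $J_\sigma$ denote these values for such $\sigma$, so that $\mathbf N_\sigma=H_\sigma$. Claim 1 gives:

$(*)$ If $\rho\subset\sigma$, $\rho$ is not live and $\mathrm{content}(\sigma)\subseteq J_\rho$, then $\sigma$ is not live and $J_\sigma\subseteq J_\rho$.

*Claim 3. If $V_\sigma$ is infinite and $\sigma$ is not live, then some $\rho\subset\sigma$ is not live and satisfies $\mathrm{content}(\sigma)\subseteq J_\rho$.*

The number $x$ for $\sigma$ is eventually constant, and by Claim 2 condition (A1) eventually holds. So some $\rho\subset\sigma$ has, at infinitely many stages, a fence which includes $\mathrm{content}(\sigma)$ and omits $x$. If $\rho$ were live, then $\mathrm{content}(\sigma)\subseteq V_\rho$, and hence $x\in V_\sigma=V_\rho$. Then $x$ would eventually enter both fences of $\rho$. So $\rho$ is not live, which proves the claim.

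*Property (2).* Let $\sigma$ be live. By (V1), it suffices to show that every $\tau\supset\sigma$ with content in $V_\sigma$ is live. Take a shortest counterexample $\tau$, and obtain $\rho\subset\tau$ from Claim 3. All proper prefixes of $\tau$ which extend $\sigma$ are live, so $\rho\subset\sigma$. Since $\mathrm{content}(\sigma)\subseteq J_\rho$, this contradicts $(*)$.

*Property (3).* By Claim 1, the fences of $\tau$ stay inside $H_\sigma=\mathbf N_\sigma$. If $\tau$ ever acts, then
$$\mathrm{content}(\tau)\subseteq\mathbf N_\tau=H_\tau\subset J_\tau\subseteq\mathbf N_\sigma .$$
If it never acts, then $\mathbf N_\tau=\mathrm{content}(\tau)$. In both cases (3) holds.

*Learning.* Let $T$ be a text for a language $L$ in the class, with $V_{T[n]}=L$ for all $n\ge n_0$.

If $L$ is finite, almost all prefixes $\sigma$ of $T$ satisfy $\mathrm{content}(\sigma)=L=V_\sigma$. These never act, so $\mathbf N_\sigma=L$.

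Let $L$ be infinite, and suppose that no $T[n]$ with $n\ge n_0$ is live. Let $D$ be the union of the sets $J_{T[m]}$, taken over those $m<n_0$ for which $T[m]$ is not live. By Claim 3, $(*)$ and induction on $n$, we have $J_{T[n]}\subseteq D$ for all $n\ge n_0$. So $L$ is included in the finite set $D$, which is impossible. Hence some $T[n]$ with $n\ge n_0$ is live, and $\mathbf N_{T[n]}=L$. By (2), all later hypotheses equal $L$. ∎

**Corollary 7** *$u(\mathbf{TxtBc})=1$. Moreover, every class in $\mathbf{TxtBc}$ has a learner with at most one U-shape per text which*

(a) *has no U-shape on any infinite language;*

(b) *conjectures only subsets of the target after its first correct hypothesis;*

(c) *returns at most once to any abandoned language, right or wrong.*

**Proof.** Suppose that $\mathbf N$ conjectures a set $H$, and consider the period during which the data stay inside $H$. If $H$ is infinite, $\mathbf N$ keeps it. If $H$ is finite, $\mathbf N$ conjectures proper subsets of $H$ until all of $H$ has been seen, and $H$ afterwards. Once the data leave $H$, property (1) excludes a return. This proves the upper bound and (a)–(c). The lower bound is Theorem 4(b). ∎

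In [6] it is shown that every class in $\mathbf{TxtFex}_2$, but not every class in $\mathbf{TxtFex}_3$, has a non U-shaped **TxtBc**-learner. By (a), this threshold disappears for classes of infinite languages.

## 4 Counting U-Shapes in Vacillatory Learning

Forbidding U-shapes collapses the vacillatory hierarchy to **TxtEx** [6]. Any finite bound has the same effect, even if it applies only to U-shapes of the overextending kind. The proof uses scattered subwords of bounded length, a tool from Simon [19].

**Theorem 8** *Let $\mathbf M$ $\mathbf{TxtFex}_*$-learn a class $\mathcal L\notin\mathbf{TxtEx}$. For every $k\ge1$ there are a language $L\in\mathcal L$, a text $T$ for $L$ and numbers $n_1<m_1<\dots<n_k<m_k$ such that*

$$\mathbf M_{T[n_i]}=L\quad\text{and}\quad\mathbf M_{T[m_i]}\not\subseteq L\qquad(i=1,\dots,k).$$

*In particular, $u(\mathbf{TxtFex}_b)=\infty$ for all $b\in\{2,3,\dots,*\}$.*

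**Proof.** Suppose that the statement fails for $k$. Let $T$ be a text for $L\in\mathcal L$, and let $h_n=\mathbf M(T[n])$. Let $S_n$ be the set of words of length at most $2k$ which occur in $h_0\dots h_{n-1}$, not necessarily contiguously.

The sets $S_n$ increase, and only finitely many indices occur. So there is a least $p$ with $S_n=S_p$ for all $n\ge p$. Both $p$ and the finite set $F=\{h_n:n\ge p\}$ can be computed in the limit from $T$.

Every word over $F$ of length at most $2k$ belongs to $S_p$. This follows by induction on the length: if $w\in S_p$ is shorter than $2k$ and $n\ge p$, then $wh_n\in S_{n+1}=S_p$.

The set $F$ contains an index $c$ for $L$. For each $d\in F$ we have $(cd)^k\in S_p$, so the assumption forces $W_d\subseteq L$. Hence $L=\bigcup_{d\in F}W_d$. An index for this union can be computed from $F$, so $\mathcal L\in\mathbf{TxtEx}$, a contradiction. The last assertion follows from Theorem 4(c). ∎

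## 5 Anomalies and Arbitrary Learners

The next learner uses Angluin's tell-tale sets [1], in the version for anomalies [2]. It also uses the device of Case and Lynes [10] of withholding $a$ unseen elements. The new point is to withhold only elements which all similar earlier hypotheses contained. Each further U-shape then doubles the number of errors that must be tolerated.

**Theorem 9** *For all $a\in\mathbb N$, $u^\circ(\mathbf{TxtBc}^a)\le\lceil\log_2(a+1)\rceil$.*

**Proof.** Let $\mathcal L=\{L_0,L_1,\dots\}$ have an arbitrary $\mathbf{TxtBc}^a$-learner. For infinite $B\in\mathcal L$, let $D_B$ be the content of a locking sequence for $B$. For finite $B$, let $D_B=B$. Then

$$L\in\mathcal L\ \text{ and }\ D_B\subseteq L\subseteq B\quad\Longrightarrow\quad|B-L|\le2a. \tag{T}$$

Indeed, for infinite $B$, some extension of the locking sequence within $L$ yields a hypothesis within distance $a$ of both sets.

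The new learner holds at most one *base* $B\in\mathcal L$, and it conjectures $\emptyset$ when it holds none. Let $C$ be the content of the input at time $n$.

- (Drop) If the learner holds $B$ and $C\not\subseteq B$, it drops $B$.
- (Adopt) If it holds no base and $|C|>a$, it adopts the first $B$ among $L_0,\dots,L_n$ with $D_B\subseteq C\subseteq B$, if there is one. If $B$ is infinite, it also fixes a set $B^+=\{x\in B:x\ge t\}$. Here $t$ is so large that $B^+$ is included in every earlier conjecture $H$ with $H=^*B$.
- (Conjecture) With a finite base $B$, it conjectures $B$ without its $a$ least elements. With an infinite base, it conjectures $(C\cup B^+)-F$, where $F$ consists of the $a$ least elements of $B^+-C$.

Consider a text for $L=L_\ell$. If $|L|\le a$, the conjecture is always $\emptyset$ and always correct. So assume $|L|>a$, in which case $\emptyset$ is wrong.

*Convergence.* Eventually $L$ always qualifies in (Adopt). From then on only $L_0,\dots,L_\ell$ can be adopted, and a dropped base never qualifies again. So some base $B$ is held forever, and $D_B\subseteq L\subseteq B$.

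If $B$ is finite, then $B=L$ and the conjecture has $a$ errors. Otherwise $d=|B^+-L|\le2a$ by (T). Eventually $C\cup B^+=L\cup B^+$, and $F$ contains $\min(a,d)$ elements of $B^+-L$. The conjecture then has $|d-a|\le a$ errors.

*Counting.* While a base is held, the number of errors does not increase. A new datum outside $F$ adds at most itself to the conjecture. A new datum in $F$ is added, and one other element is removed.

So a U-shape occurs only when a base $B$ is dropped, and then $L-B\ne\emptyset$. Such a base is infinite, since otherwise the conjecture would have had at least $a+1$ errors.

Suppose that there are $k\ge1$ U-shapes. Let $B_i$, $H_i$ and $F_i$ be the base, the conjecture and the withheld set just before the $i$-th of these drops. For $i<j$ we have $H_i=^*L=^*B_j$, and therefore $F_j\subseteq B_j^+\subseteq H_i$. In particular, the sets $F_i$ are pairwise disjoint.

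Put $f_i=|F_i-L|$. The conjecture $H_i$ omits an element of $L-B_i$, it omits $F_i\cap L$, and it includes $F_j-L$ for all $j>i$. Since $H_i=^aL$,

$$1+(a-f_i)+\sum_{j>i}f_j\le a,\qquad\text{that is,}\qquad f_i\ge1+\sum_{j>i}f_j .$$

Downward induction gives $f_i\ge2^{k-i}$. So $2^{k-1}\le f_1\le a$, which means $k\le\lceil\log_2(a+1)\rceil$. ∎

The bound is attained by languages which consist of a finite table, a default rule and at most $2a$ exceptions to that rule.

**Theorem 10** *Let $a\ge1$ be finite and $k=\lceil\log_2(a+1)\rceil$. There is a class $\mathcal R_a\in\mathbf{TxtBc}^a$ of infinite, ultimately periodic sets on which every arbitrary $\mathbf{TxtBc}^a$-learner makes at least $k$ U-shapes on some text.*

**Proof.** Note that $2^{k-1}\le a$. Let $Z$ be the set of even numbers. Cut the odd numbers into consecutive *rows* of $2a+1$ elements, and write row $m$ as $\{y_m\}\cup Q_m$ with $|Q_m|=2a$.

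Row $m$ is *split* in a set $X$ if $X$ contains some but not all of $Q_m$. Let $\mathrm{stop}(X)$ be the least $m$ such that $y_m\notin X$ or row $m$ is the $k$-th split row of $X$. Let $\mathrm{tail}(X)$ be the union of the rows after row $\mathrm{stop}(X)$. The class $\mathcal R_a$ consists of all $X\supseteq Z$ such that $\mathrm{stop}(X)$ exists and

$$X\cap\mathrm{tail}(X)=\emptyset\quad\text{or}\quad|\mathrm{tail}(X)-X|\le2a .$$

A recursive learner works as follows on input with content $C$. If $C$ is disjoint from $\mathrm{tail}(C)$, it conjectures $Z\cup C$. Otherwise it conjectures $Z\cup C\cup\mathrm{tail}(C)$ without the $a$ least elements of $\mathrm{tail}(C)-C$. On a text for $X\in\mathcal R_a$, the value $\mathrm{stop}(C)$ converges to $\mathrm{stop}(X)$. Correctness then follows as in Theorem 9.

Now let $\mathbf N$ be any arbitrary learner for $\mathcal R_a$. We build sequences $\sigma_0\subseteq\dots\subseteq\sigma_k$ and finite sets $R_0\subseteq\dots\subseteq R_k$, starting with the empty ones. The set $R_i$ will be disjoint from $\mathrm{content}(\sigma_i)$, and it will be a union of nonempty proper subsets of $i$ different sets $Q_n$. Step $i$ has three parts.

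1. Choose a row $m_i$ beyond all rows that meet $R_{i-1}\cup\mathrm{content}(\sigma_{i-1})$. The set $B=\mathbb N-(R_{i-1}\cup\{y_{m_i}\})$ has stop $m_i$ and belongs to $\mathcal R_a$. Extend $\sigma_{i-1}$ to a locking sequence for $B$.

2. Choose a row $n>m_i$ which this locking sequence does not meet. Then $B-Q_n\in\mathcal R_a$. Extend the sequence within $B-Q_n$ until the hypothesis $H_i$ satisfies $H_i=^aB-Q_n$. We also have $H_i=^aB$, and $|Q_n|=2a$. Hence $H_i=B-F_i$ for some $F_i\subset Q_n$ with $|F_i|=a$.

3. Choose $t\ge n$ beyond all rows met so far. Let $X$ be the union of $Z$ and rows $0,\dots,t$, without $R_{i-1}\cup Q_n$. This set has $i-1$ split rows and stop $t+1$, so $X\in\mathcal R_a$. Extend the sequence within $X$ to a $\sigma_i$ with $\mathbf N_{\sigma_i}=^aX$. Obtain $R_i$ by adding $2^{k-i}$ elements of $F_i$ to $R_{i-1}$.

The language $L=\mathbb N-R_k$ belongs to $\mathcal R_a$, and $\sigma_k\in\mathrm{seg}(L)$. The set $H_i$ differs from $L$ exactly on $y_{m_i}$, on $F_i-R_i$ and on $R_k-R_i$. So its number of errors is

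$$1+(a-2^{k-i})+(2^{k-i}-1)=a .$$

Thus every $H_i$ is correct for $L$. Every $\mathbf N_{\sigma_i}$ is a finite variant of $Z$ and so is wrong for $L$. Hence $\mathbf N$ makes at least $k$ U-shapes on any text for $L$ which begins with $\sigma_k$. ∎

**Remark 11** On $\mathcal R_a$, the learner of Theorem 9 can be taken to be recursive. All sets involved are empty or are explicitly given finite variants of $Z$ or $\mathbb N$. Condition (T) holds if $D_B$ consists of the elements of $B$ in rows $0,\dots,\mathrm{stop}(B)$, together with one element of $B\cap\mathrm{tail}(B)$ when there is one. So $k$ is the exact number of U-shapes that $\mathcal R_a$ requires, with or without computability.

## 6 Anomalies and Recursive Learners

The learner of Theorem 9 protects itself by making errors on purpose. A recursive learner can be denied this protection. We offer it $a$ elements whose membership is still undecided. Once it has enumerated them, it cannot risk omitting anything, since they may use up its whole allowance. After it has committed itself, we make them members of the language. Its hypothesis is then forced to be exact, and therefore correct for a neighbouring language too.

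Letting one grammar run ahead of the others in order to extract a prediction is an idea of Case and Smith [12].

**Theorem 12** *For every finite $a\ge1$ there is a class $\mathcal L\in\mathbf{TxtBc}^a$ of infinite languages such that no recursive $\mathbf{TxtBc}^a$-learner for $\mathcal L$ has a bounded number of U-shapes.*

**Proof.** Divide $\mathbb N$ effectively into infinite parts, one for each pair $(e,k)$ with $k\ge1$. The part for $(e,k)$ serves to force $k$ U-shapes on $\varphi_e$. We describe one part; everything is uniform in $(e,k)$. Write $\mathbf N_\sigma$ for $W_{\varphi_e(\sigma)}$, taken to be empty if $\varphi_e(\sigma)$ is undefined.

Partition the part effectively into

- *markers* $y_0,y_1,\dots$;
- sets $U_0,U_1,\dots$ of $a$ elements each, with union $Z$;
- infinite *columns* $X_{m,n,r}$ for $m,n,r\in\mathbb N$.

Let $\rho_0,\rho_1,\dots$ be an effective list in which every sequence occurs infinitely often.

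*The set $G$.* We enumerate a set $G$ which contains $Z$, all markers, and the column elements supplied by the modules below. Put

$$B_m=G-\{y_m\},\qquad A_{m,n}=B_m-U_n .$$

There is one module for each pair $(m,n)$, and all modules are dovetailed. As elements enter $G$, module $(m,n)$ compiles a list $\pi_0,\pi_1,\dots$ of all extensions of $\rho_n$ in $\mathrm{seg}(A_{m,n})$. It runs through rounds $r=0,1,\dots$, each with three steps.

- (Wait) Wait until $\pi_r$ has been listed.
- (Search) Enumerate the elements of $X_{m,n,r}$ one by one into an auxiliary set $Y_{m,n,r}$, but not into $G$. Meanwhile search for a sequence $\sigma\supseteq\pi_r$ with content in $A_{m,n}\cup Y_{m,n,r}$, together with a set $F$ such that
$$F\subseteq(Y_{m,n,r}\cap\mathbf N_\sigma)-\mathrm{content}(\sigma),\qquad|F|=a .$$
When they are found, stop enumerating $Y_{m,n,r}$ and put $Y_{m,n,r}-F$ into $G$.
- (Confirm) Wait until $U_n\subseteq\mathbf N_\sigma$. Then put $F$ into $G$ and begin the next round.

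Any of these steps may last forever. Every $\sigma$ found in (Search) lies in $\mathrm{seg}(A_{m,n})$, because it avoids $F$. Furthermore,

$$G\cap X_{m,n,r}\ne\emptyset\quad\Longrightarrow\quad|Y_{m,n,r}-G|\le a. \tag{Y}$$

*Certificates.* A *certificate* is a sequence $\eta\in\mathrm{seg}(G)$ which has prefixes $\sigma_1\subseteq\tau_1\subseteq\dots\subseteq\sigma_k\subseteq\tau_k$ such that

$$\mathbf N_{\sigma_i}=^aG\quad\text{and}\quad\mathbf N_{\tau_i}=^aZ\cup\mathrm{content}(\tau_i)\qquad(i=1,\dots,k).$$

Since $G-Z$ is infinite, a certificate displays $k$ losses of a hypothesis correct for $G$.

The relation $=^a$ between r.e. sets is $\Pi^0_2$. It says that, for any $a+1$ numbers and any stage, the two enumerations agree on one of these numbers at some later stage. So there is a recursive $R$ such that $\eta$ is a certificate iff $(\forall i)(\exists s)R(\eta,i,s)$.

*The learner $\mathbf M$ and the class.* The learner $\mathbf M$ conjectures $\emptyset$ until the first datum reveals the part. On a later input $\tau$ with content $C$, let $m$ be least with $y_m\notin C$, and let $n$ be least with $U_n\cap C=\emptyset$. Define a set $H$ as follows.

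- If $C$ contains no marker $y_j$ with $j>m$, let $H=Z\cup C$.
- Otherwise let $H=B_m\cup Y_{m,n,r}$, where $r$ is largest such that $C$ meets $X_{m,n,r}$. If there is no such $r$, let $H=B_m$.

The learner conjectures $H\cup G$ if some $\eta$ with code at most $m$ satisfies $(\forall i\le|\tau|)(\exists s)R(\eta,i,s)$, and $H$ otherwise. This condition is r.e. and only adds elements, so an index for the conjecture can be computed.

Let $\mathcal L$ be the class of all infinite languages which $\mathbf M$ $\mathbf{TxtBc}^a$-learns.

*Claim 1. If a certificate exists, then $G\in\mathcal L$.*

On a text for $G$, the number $m$ tends to infinity. So $\mathbf M$ almost always conjectures $H\cup G$. By (Y), this set has at most $a$ elements outside $G$.

*Claim 2. If no certificate exists, then $\mathcal L$ contains*

(i) *$Z\cup D$, whenever $D\subseteq G$ is finite and its markers form an initial segment of $y_0,y_1,\dots$;*

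(ii) *every $B_m$;*

(iii) *$A_{m,n}\cup X_{m,n,r}$, if module $(m,n)$ stays forever in (Search) of round $r$;*

(iv) *$A_{m,n}$, if module $(m,n)$ completes all rounds.*

Each of these languages omits a marker, so the number $m$ computed by $\mathbf M$ converges. None of the finitely many $\eta$ with code at most $m$ is a certificate. Hence $\mathbf M$ almost always conjectures $H$.

In case (i), $H$ is eventually the target. In case (ii), it eventually has at most $a$ errors by (Y).

In cases (iii) and (iv), $\mathbf M$ eventually computes the right $m$ and $n$. In case (iii) it also finds the right $r$, because later rounds never begin, and so $H=B_m\cup X_{m,n,r}$. In case (iv), every $Y_{m,n,r}$ lies in $G$, and so $H=B_m$. In both cases the errors are exactly the $a$ elements of $U_n$. This proves the claim.

From now on assume that $\mathbf N=\varphi_e$ is a $\mathbf{TxtBc}^a$-learner for $\mathcal L$.

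*Claim 3. If no certificate exists, then every $\tau\in\mathrm{seg}(G)$ has an extension $\sigma\in\mathrm{seg}(G)$ such that $\mathbf N_\sigma=B_m$ for some $m$.*

Choose $m$ with $y_m\notin\mathrm{content}(\tau)$. By (ii), $\tau$ extends to a locking sequence $\rho$ for $\mathbf N$ on $B_m$. Choose $n$ such that $\rho_n=\rho$ and $U_n\cap\mathrm{content}(\rho)=\emptyset$. We show that module $(m,n)$ completes every round.

The step (Wait) ends because $\rho$ has infinitely many extensions in $\mathrm{seg}(A_{m,n})$.

Suppose that (Search) does not end in round $r$. Then $Y_{m,n,r}=X_{m,n,r}$, and $\mathbf N$ learns $A_{m,n}\cup X_{m,n,r}$ by (iii). So for some extension $\sigma$ of $\pi_r$ within this language, $\mathbf N_\sigma$ contains almost all of the column. It therefore contains $a$ column elements outside $\mathrm{content}(\sigma)$, and the search succeeds after all.

Suppose that (Confirm) does not end. Then $F$ never enters $G$. The set $\mathbf N_\sigma$ includes $F$ and omits an element of $U_n\subseteq B_m$, so it has at least $a+1$ errors for $B_m$. This is impossible, since $\sigma$ extends $\rho$ within $B_m$.

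By (iv), it follows that $A_{m,n}\in\mathcal L$. So some $\pi_r$ is a locking sequence for $\mathbf N$ on $A_{m,n}$. The sequence $\sigma$ found in round $r$ satisfies both $\mathbf N_\sigma=^aA_{m,n}$ and $U_n\subseteq\mathbf N_\sigma$. The elements of $U_n$ account for all $a$ permitted errors. Hence $\mathbf N_\sigma=A_{m,n}\cup U_n=B_m$, which proves the claim.

*Conclusion.* Suppose that no certificate exists. By Claim 3, every sequence in $\mathrm{seg}(G)$ extends within $G$ to a $\sigma$ with $\mathbf N_\sigma=^1G$. By (i), it also extends within $G$ to a $\tau$ with $\mathbf N_\tau=^aZ\cup\mathrm{content}(\tau)$. Alternating these two extensions $k$ times produces a certificate, a contradiction.

So a certificate exists, and $G\in\mathcal L$ by Claim 1. On a text for $G$ which begins with the certificate, $\mathbf N$ makes at least $k$ U-shapes. This holds for every $k$. ∎

For learners which use finitely many indices, exactness is easier to force.

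**Theorem 13** *For every finite $a\ge1$ there is a class in $\mathbf{TxtEx}^a$ on which no recursive $\mathbf{TxtFex}^a_*$-learner has a bounded number of U-shapes.*

**Proof.** Again use one part of $\mathbb N$ for each $(e,k)$, with markers $y_m$, sets $U_n$ and their union $Z$, but without columns. Put

$$G=Z\cup\{y_0,y_1,\dots\},\qquad B_m=G-\{y_m\},\qquad S_m=Z\cup\{y_j:j<m\}.$$

For $\sigma\subseteq\tau\in\mathrm{seg}(A)$, say that $(\sigma,\tau)$ *exhausts* $A$ if every index which $\varphi_e$ outputs on an extension of $\tau$ in $\mathrm{seg}(A)$ is also output on some $\rho$ with $\sigma\subseteq\rho\subseteq\tau$. If $\varphi_e$ $\mathbf{TxtFex}^a_*$-learns $A$, then every $\sigma\in\mathrm{seg}(A)$ has such an extension $\tau$. Otherwise one could build a text for $A$ on which infinitely many indices appear.

A *witness* consists of sequences $\sigma_0\subseteq\dots\subseteq\sigma_{2k}$ and numbers $m_1,\dots,m_{2k}$ such that $(\sigma_{i-1},\sigma_i)$ exhausts $B_{m_i}$ for odd $i$ and $S_{m_i}$ for even $i$. Code such tuples so that the code bounds all $m_i$. The set of codes of witnesses is recursive in the halting problem, uniformly in $(e,k)$, and so has a recursive approximation. Let $w$ be its least element, or $\infty$ if it is empty.

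From this part, the class contains $S_m$, $B_m$ and $B_m-U_n$ for all natural numbers $m\le w$ and all $n$. It also contains $G$ if $w<\infty$.

To learn the class, let $y_m$ be the first marker not yet seen. If some number below $m$ currently appears to code a witness, conjecture $G$. Otherwise conjecture $B_m$ if a later marker has been seen, and $S_m$ if not. With fixed indices for these sets, this is a $\mathbf{TxtEx}^a$-learner.

Suppose that $\varphi_e$ $\mathbf{TxtFex}^a_*$-learns the class. If $w=\infty$, it learns all $B_m$ and $S_m$, and a witness can be built step by step by taking each $m_i$ large. So $w<\infty$. Consider the witness with code $w$.

For even $i$, some hypothesis between $\sigma_{i-1}$ and $\sigma_i$ is correct for $S_{m_i}$ and hence wrong for $G$.

Let $i$ be odd and $m=m_i$. For almost all $n$ we have $\sigma_i\in\mathrm{seg}(B_m-U_n)$. So one of the finitely many hypotheses between $\sigma_{i-1}$ and $\sigma_i$ is correct for $B_m-U_n$ for infinitely many $n$. It is a finite variant of $B_m$, so it includes $U_n$ for one of these $n$. It therefore equals $B_m$ and is correct for $G$.

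Thus $\varphi_e$ makes at least $k$ U-shapes on a text for $G$. ∎

**Proposition 14** *There is a class in $\mathbf{TxtEx}$ on which no arbitrary $\mathbf{TxtBc}^*$-learner has a bounded number of U-shapes.*

**Proof.** Take all the sets $S_m$ and $B_m$ from one part above, together with $G\cup\{z\}$ for some $z\notin G$. An explanatory learner conjectures $G\cup\{z\}$ once it has seen $z$. Until then it chooses between $S_m$ and $B_m$ as before.

Using data from $G$ only, one can drive any $\mathbf{TxtBc}^*$-learner alternately to finite variants of sets $B_m$ and of sets $S_m$, as often as desired. The former are correct for $G\cup\{z\}$ and the latter are not. ∎

## 7 Summary and Final Discussion

Together with Theorem 4(a), the preceding sections give the following classification.

**Theorem 15** *Let $a\in\mathbb N\cup\{*\}$ and $b\in\{1,2,\dots,*\}$.*

- $u(\mathbf{TxtEx})=0$, *and* $u(\mathbf{TxtFex}^a_b)=\infty$ *whenever* $(a,b)\ne(0,1)$.
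- $u(\mathbf{TxtBc})=1$, *and* $u(\mathbf{TxtBc}^a)=\infty$ *whenever* $a\ne0$.
- $u^\circ(\mathbf{TxtBc}^a)=\lceil\log_2(a+1)\rceil$ *for finite $a$, and* $u^\circ(\mathbf{TxtBc}^*)=\infty$.

The authors of [6] suggest that human learning tasks might resemble their class in $\mathbf{TxtFex}_3$, which forces a U-shape on every **TxtBc**-learner. Corollary 7 shows how far this explanation can go. Exact behaviourally correct learning can force one retreat from a finite language. It cannot force a second retreat, a U-shape on an infinite language, or the production of a wrong form after a correct hypothesis.

Two other features of a learner do force U-shapes on infinite languages. One is a finite stock of grammars, which makes overextension unavoidable on every class outside **TxtEx**. The other is a tolerance for errors, under which repeated U-shapes are needed even on ultimately periodic sets and with unlimited computing power.

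We have not determined whether, for fixed $a\ge1$, every additional U-shape strictly increases the power of recursive $\mathbf{TxtBc}^a$-learners.
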